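# Collaborative Filtering in Mixture Models with One Convex Program

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kleinberg and Sandler proved that near-optimal recommendations can be made in a mixture model with unknown parameters, from a number of selections per user that does not grow with the number of items. We give a short proof of their theorem. Our algorithm chooses a linear estimator by minimizing a convex upper bound on its noise and bias, and the analysis compares the minimizer with the estimator one would use if the clusters were known. No columns are selected and no subspace is estimated.

The proof also strengthens the theorem. The amount of data is polynomial in all parameters, and the assumption of user non-degeneracy is unnecessary when the objective is total utility.

**Keywords:** Mixture models, collaborative filtering, factorization norm, convex programming

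## 1. INTRODUCTION

**Collaborative filtering.** A recommendation system typically sees very little of each of a great many users. Its task is to use the population as a whole to interpret one person's short history. Kleinberg and Sandler [6] showed that this can be done almost optimally in the mixture model of Hofmann and Puzicha [5], even when the underlying clusters of items overlap and are unknown to the system.

When the clusters are known, their argument is brief. Most of the work goes into the unknown case, where they build a substitute for the clusters from columns of an observed correlation matrix. They set aside rare items, find independent columns by induction, show that independence survives normalization and sampling, and show that the chosen columns nearly span the right space. In this paper we show that the substitute is not needed.

**Mixture models.** There are $M$ items, $N$ users and $k$ clusters. The columns of the $M\times k$ *weight matrix* $W$ and of the $k\times N$ *preference matrix* $P$ are probability vectors. If $\mathbf p_u$ is the column of $P$ belonging to user $u$, her *utility vector* is $\mathbf u=W\mathbf p_u$. She selects a fixed number of items from the distribution $\mathbf u$, and all selections are independent.

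Following Kumar et al. [7], recommending item $i$ to her earns utility $\mathbf u_i$. The recommendation is *$(1-\varepsilon)$-optimal* if $\mathbf u_i\ge(1-\varepsilon)\|\mathbf u\|_\infty$. A *semi-omniscient* algorithm is given $W$ and the selections. Under the *strong benchmark* it is given only the selections.

We use the parameters of [6]. Let $\mathbf w_+$ and $\mathbf w_-$ be the largest and smallest of the $k$ column maxima of $W$. For any matrix $A$, put $\Gamma(A)=\min_{x\ne0}\|Ax\|_1/\|x\|_1$.

- The *cluster imbalance* is $\mathcal W=\mathbf w_+/\mathbf w_-$.
- The *cluster independence* is $\Gamma=\Gamma(W)$. We assume throughout that $\Gamma>0$.
- The *user non-degeneracy* is $\Gamma_P=\Gamma(P^T/N)$.

**Our results.** The main theorem of [6], Theorem 4.13, concerns the strong benchmark. It says that, given enough users, a polynomial-time algorithm makes a $(1-\varepsilon)$-optimal recommendation with probability $1-\delta$ to any user whose number of selections satisfies

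$$
s\ \ge\ \frac{64k^5\mathcal W^2}{\varepsilon^2\delta\,\Gamma'^2},
\qquad\text{where}\quad
\Gamma'\ge\frac{\Gamma^k\Gamma_P^2}{2(2k+1)^{k-1}}. \tag{1}
$$

Here $\Gamma'=\Gamma(A)$ for the substitute matrix $A$. We obtain the same guarantee, by a different polynomial-time algorithm, whenever

$$
s\ \ge\ 2+\frac{25k^4\mathcal W^2}{\varepsilon^2\delta\,\Gamma^2}. \tag{2}
$$

As in [6], the other users need only two selections each. The number of users required is an explicit polynomial, and it is the only place where $\Gamma_P$ appears. For total utility, $\Gamma_P$ disappears altogether. This answers two questions in Section 5 of [6]: whether the amount of data can be polynomial, and whether good recommendations are possible without a bound on $\Gamma_P$. (All numbering and comparisons refer to the conference version of [6]; we have not compared with the text of the journal version.)

The twelve intermediate statements leading to Theorem 4.13 in Section 4 of [6] are replaced by two short lemmas. The price is that our algorithm optimizes over positive semidefinite matrices, where theirs uses linear programming. Apart from elementary facts, we cite only the ellipsoid method, and only for the running time.

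Appendix A is not used in the main proof. It confirms that (2) is never more demanding than (1), even for the actual value of $\Gamma'$. It also gives a short proof of Theorem 4.13 for the original algorithm.

**Earlier work.** The bounded left inverse of $W$, the utility bound in Lemma 2.1, and the use of the correlation matrix all come from [6]. We reprove what we need. For known $W$, Arora et al. [1] choose an approximate left inverse by a linear program that trades bias against variance. For unknown mixtures, Rabani, Schulman and Swamy [10] and Li et al. [8] estimate the relevant subspace spectrally, using matrix perturbation bounds. Their aim is to learn the mixture itself.

Fitting an item-to-item matrix by regularized reconstruction is an established practical method, as in the work of Ning and Karypis [9] and Steck [12]. Our regularizer is the classical factorization norm $\gamma_2$, which Srebro, Rennie and Jaakkola [11] applied to rating matrices. It is also used to control the error of linear estimates in differential privacy [3]. What we add is that this regularizer, combined with the correlation matrix, reduces the strong benchmark to the semi-omniscient case by a single comparison.

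## 2. MIXTURE MODELS: BASIC FACTS

Throughout, $0<\varepsilon,\delta<1$, and $\|\cdot\|_F$ is the Frobenius norm. We abbreviate

$$
g=\frac{k\mathbf w_+}{\Gamma},\qquad \kappa=\frac{k^2\mathcal W}{\Gamma}.
$$

Then $g/\kappa=\mathbf w_-/k$. Also $g\ge1/M$, because $\Gamma\le1$ and $\mathbf w_+\ge1/M$.

**From estimates to recommendations.** Our algorithms form an estimate $\bar{\mathbf u}$ of $\mathbf u$ and recommend an item $j$ maximizing $\bar{\mathbf u}_j$. We call $\|\mathbf u\|_\infty-\mathbf u_j$ the *loss*.

**LEMMA 2.1.** *Every user has $\|\mathbf u\|_\infty\ge g/\kappa$, so a recommendation with loss at most $\varepsilon g/\kappa$ is $(1-\varepsilon)$-optimal. If $i$ is an optimal item and $z=\bar{\mathbf u}-\mathbf u$, then the loss is at most $z_j-z_i\le2\|z\|_\infty$.*

*Proof.* The user gives probability at least $1/k$ to some cluster, and that cluster gives probability at least $\mathbf w_-$ to some item. For the second claim, add $\bar{\mathbf u}_j-\bar{\mathbf u}_i\ge0$ to $\mathbf u_i-\mathbf u_j$. ∎

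**Sampling.** Our only probabilistic tools are Markov's inequality and the following variance bound.

**LEMMA 2.2.** *If $Z$ is the average of $n$ independent random vectors, each of Euclidean length at most $b$, then $\mathbf E\|Z-\mathbf EZ\|_2^2\le b^2/n$.*

*Proof.* Expand the square. The cross terms have mean zero, and each of the $n$ remaining terms has mean at most $b^2/n^2$. ∎

The *selection vector* $\tilde{\mathbf u}$ of $n$ selections by user $u$ is the average of the corresponding standard basis vectors. Its expectation is $\mathbf u$.

## 3. THE SEMI-OMNISCIENT CASE

When $W$ is known, we can construct a linear map that fixes every utility vector and is insensitive to sampling. It comes from the following form of Theorem 3.3 of [6].

**LEMMA 3.1.** *There is a $k\times M$ matrix $B$ with $BW=I$ whose entries have absolute value at most $1/\Gamma$.*

*Proof.* We need each basis vector $e_c$ to lie in the compact convex set $\{W^Tb:\|b\|_\infty\le1/\Gamma\}$. If it did not, a separating hyperplane would give a vector $x$ with

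$$
x_c>\max_{\|b\|_\infty\le1/\Gamma}b^TWx=\frac{\|Wx\|_1}{\Gamma}\ge\|x\|_1,
$$

which is impossible. ∎

Note that the rows of $W$ have Euclidean length at most $\sqrt k\,\mathbf w_+$, and the columns of $B$ have length at most $\sqrt k/\Gamma$. The product of these bounds is $g$.

**ALGORITHM 1** (from [6]).

*Input:* $W$ and the selections.

*Output:* One item for each user.

*Description:*

1. By linear programming, find $B$ with $BW=I$ minimizing $\max|B_{cj}|$.
2. Recommend to $u$ an item with the largest coordinate in $WB\tilde{\mathbf u}$.

**THEOREM 3.2.** *For a user with $s\ge\kappa^2/(\varepsilon^2\delta)$ selections, Algorithm 1 is $(1-\varepsilon)$-optimal with probability at least $1-\delta$.*

*Proof.* The entries of $W$ lie in $[0,\mathbf w_+]$, so any two rows are within distance $\sqrt k\,\mathbf w_+$. By Lemma 2.1, the loss is therefore at most $\sqrt k\,\mathbf w_+\|B(\tilde{\mathbf u}-\mathbf u)\|_2$. By Lemma 2.2, its mean square is at most $g^2/s\le\delta(\varepsilon g/\kappa)^2$. Apply Markov's inequality. ∎

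## 4. THE STRONG BENCHMARK

The matrix $WB$ has two useful properties: it factors through short vectors, and it fixes the utility vectors. Both can be tested without knowing $W$. The first is measured by a norm, and the second by a quadratic form that we can estimate from two selections per user. So we search among all $M\times M$ matrices for one that does well on both tests.

### 4.1 Algorithm

**DEFINITION 1 (FACTORIZATION NORM).** *For a matrix $L$, let $\gamma_2(L)$ be the minimum of $\max_i\|a_i\|_2\cdot\max_j\|b_j\|_2$ over all families of Euclidean vectors with $L_{ij}=\langle a_i,b_j\rangle$.*

By Cauchy–Schwarz, $|L_{ij}|\le\gamma_2(L)$. The remark after Lemma 3.1 says that $\gamma_2(WB)\le g$.

**DEFINITION 2 (CORRELATION MATRIX).** *If $i_v,j_v$ are the first two selections of user $v$, put*

$$
\tilde{\mathcal P}=\frac1N\sum_v e_{i_v}e_{j_v}^T,
\qquad
\mathcal P=\mathbf E\tilde{\mathcal P}=\frac1N\sum_v\mathbf v\mathbf v^T .
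$$

**ALGORITHM 2.**

*Input:* The selections, at least two from each user.

*Output:* One item for each user.

*Description:*

1. Set $t=\lfloor N^{1/5}\rfloor$ and $Q=\frac t2(\tilde{\mathcal P}+\tilde{\mathcal P}^T)+\frac1tI$. If $Q$ is not positive semidefinite, recommend arbitrarily and stop.
2. Find an $M\times M$ matrix $L$ that minimizes, to within an additive $1/t$,
$$
F(L)=\gamma_2(L)^2+\operatorname{tr}\big((I-L)\,Q\,(I-L)^T\big).
$$
3. For each user $u$, form $\tilde{\mathbf u}$ from her selections after the first two, and recommend an item with the largest coordinate in $L\tilde{\mathbf u}$. If she has no further selections, recommend arbitrarily.

The algorithm is not told any parameter of the model, not even $k$.

**Running time.** Step 2 is a standard convex program. Take as its variable the $2M\times2M$ Gram matrix $X\succeq0$ of the vectors $a_i,b_j$, rescaled so that the two families have the same maximum length. Then $L$ is the upper right block of $X$, and the first term of $F$ becomes $\max_lX_{ll}^2$. The objective is convex because $Q\succeq0$. Since $F(I)=1$, we may also require $X_{ll}\le1$ for all $l$.

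The feasible set contains the Frobenius ball of radius $1/2$ about $I/2$ and lies in the ball of radius $2M$ about $0$. Separating hyperplanes, objective values and subgradients are computable in polynomial time, and the objective is polynomially bounded. Under these conditions the ellipsoid method [4] minimizes a convex function to within $1/t$ in polynomial time.

### 4.2 Analysis

The error of the estimate splits into noise and bias:

$$
L\tilde{\mathbf u}-\mathbf u=L(\tilde{\mathbf u}-\mathbf u)-(I-L)\mathbf u. \tag{3}
$$

The factorization norm controls the noise in all $M$ coordinates at once.

**LEMMA 4.1.** *If $L$ is fixed and $\tilde{\mathbf u}$ is formed from $n$ selections, then $\mathbf E\|L(\tilde{\mathbf u}-\mathbf u)\|_\infty^2\le\gamma_2(L)^2/n$.*

*Proof.* Take vectors $a_i,b_j$ attaining $\gamma_2(L)$, and let $Z$ be the average of $b_j$ over the $n$ selected items $j$. The $i$-th coordinate of $L(\tilde{\mathbf u}-\mathbf u)$ is $\langle a_i,Z-\mathbf EZ\rangle$. Apply Cauchy–Schwarz and Lemma 2.2. ∎

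Next let $\mathcal G$ be the event that $\|\tilde{\mathcal P}-\mathcal P\|_F\le t^{-2}$. Lemma 2.2 gives $\mathbf E\|\tilde{\mathcal P}-\mathcal P\|_F^2\le1/N$, so $\mathcal G$ fails with probability at most $t^4/N\le1/t$. The Frobenius norm bounds the operator norm, so on $\mathcal G$ we have

$$
0\ \preceq\ t\mathcal P\ \preceq\ Q\ \preceq\ t\mathcal P+\tfrac2tI. \tag{4}
$$

In particular the algorithm reaches step 2. We now compare its choice with $WB$.

**LEMMA 4.2 (COMPARISON).** *If $\mathcal G$ holds and $t\ge9M^3$, the matrix found in step 2 satisfies*

$$
\gamma_2(L)^2+\frac tN\sum_v\|(I-L)\mathbf v\|_2^2\ \le\ 2g^2 .
$$

*Proof.* The left side is $F(L)$ with $t\mathcal P$ in place of $Q$, so by (4) it is at most $F(L)$. Since $WB$ fixes every utility vector, $(I-WB)\mathcal P=0$. The upper bound in (4) then gives

$$
F(L)\le F(WB)+\frac1t\le g^2+\frac{2\|I-WB\|_F^2+1}{t}.
$$

As $Mg\ge1$, we have $\|I-WB\|_F\le\sqrt M+Mg\le2M^{3/2}g$. The last fraction is thus at most $9M^3g^2/t\le g^2$. ∎

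The main theorem follows. In its statement, $s_0$ is the right side of (2).

**THEOREM 4.3.** *Let $s_0=2+25\kappa^2/(\varepsilon^2\delta)$. Suppose every user makes at least two selections, and $t=\lfloor N^{1/5}\rfloor\ge\max\{9M^3,\,2/\delta\}$.*

*(a) Suppose $\Gamma_P>0$ and $t\ge200\kappa^2/(\varepsilon\Gamma_P)^2$. Then for each user with at least $s_0$ selections, the recommendation of Algorithm 2 is $(1-\varepsilon)$-optimal with probability at least $1-\delta$.*

*(b) Suppose $t\ge200\kappa^2/\varepsilon^2$ and every user makes at least $s_0$ selections. Then, for arbitrary $P$, the total utility is at least $1-\varepsilon$ times the optimum with probability at least $1-\delta$.*

*Proof.* The event $\mathcal G$ fails with probability at most $\delta/2$. Condition on the first two selections of all users, and assume that $\mathcal G$ holds. This fixes $L$ and does not affect the distribution of the other selections. By Lemmas 4.1 and 4.2, a user with at least $s_0$ selections has

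$$
\mathbf E\|L(\tilde{\mathbf u}-\mathbf u)\|_\infty^2\le\frac{2g^2}{s_0-2}=\frac\delta2\Big(\frac{2\varepsilon g}{5\kappa}\Big)^2. \tag{5}
$$

(a) By Markov's inequality, with probability at least $1-\delta/2$ her noise is at most $2\varepsilon g/(5\kappa)$ in every coordinate. To bound her bias, let $r^T$ be any row of $I-L$. Then

$$
|r^T\mathbf u|\ \le\ \|W^Tr\|_1\ \le\ \frac1{\Gamma_PN}\sum_v|r^T\mathbf v|\ \le\ \frac g{\Gamma_P}\sqrt{\frac2t}\ \le\ \frac{\varepsilon g}{10\kappa}.
$$

The first step holds because $\mathbf p_u$ is a probability vector. The second is the definition of $\Gamma_P$, and the third is Cauchy–Schwarz together with Lemma 4.2. By (3), $\|L\tilde{\mathbf u}-\mathbf u\|_\infty\le\varepsilon g/(2\kappa)$, and Lemma 2.1 applies.

(b) Average (5) over the users before applying Markov's inequality. By Cauchy–Schwarz, with probability at least $1-\delta/2$ the average of $\|L(\tilde{\mathbf u}-\mathbf u)\|_\infty$ is at most $2\varepsilon g/(5\kappa)$. By Lemma 4.2, the average of $\|(I-L)\mathbf u\|_\infty$ is at most $g\sqrt{2/t}\le\varepsilon g/(10\kappa)$. Lemma 2.1 now shows that the total loss is at most $\varepsilon Ng/\kappa$, while the optimum is at least $Ng/\kappa$. ∎

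## 5. NOTES AND OPEN PROBLEMS

The analysis never shows that $L$ is close to $WB$, or that it has low rank. It uses only that $L$ scores nearly as well as $WB$. This is why rare items and nearly dependent columns need no separate treatment.

We chose $t$ to keep the proof short, and the resulting number of users grows like $M^{15}$. For a related learning problem, a number of samples nearly linear in $M$ suffices [10]. Can the guarantee of Theorem 4.3 be obtained with nearly linearly many users? It would also be useful to know whether a regularizer with a closed-form minimizer, in the spirit of [12], can achieve (2).

## 6. REFERENCES

[1] S. Arora, R. Ge, F. Koehler, T. Ma, A. Moitra, "Provable Algorithms for Inference in Topic Models," *Proc. International Conference on Machine Learning*, 2016. arXiv:1605.08491.

[2] B. Awerbuch, R. Kleinberg, "Adaptive Routing with End-to-End Feedback: Distributed Learning and Geometric Approaches," *Proc. ACM Symposium on Theory of Computing*, 2004.

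[3] A. Edmonds, A. Nikolov, J. Ullman, "The Power of Factorization Mechanisms in Local and Central Differential Privacy," *Proc. ACM Symposium on Theory of Computing*, 2020.

[4] M. Grötschel, L. Lovász, A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[5] T. Hofmann, J. Puzicha, "Latent Class Models for Collaborative Filtering," *Proc. International Joint Conference on Artificial Intelligence*, 1999.

[6] J. Kleinberg, M. Sandler, "Using Mixture Models for Collaborative Filtering," *Proc. ACM Symposium on Theory of Computing*, 2004. Journal version: *Journal of Computer and System Sciences* 74 (2008).

[7] S. R. Kumar, P. Raghavan, S. Rajagopalan, A. Tomkins, "Recommendation Systems: A Probabilistic Analysis," *Proc. IEEE Symposium on Foundations of Computer Science*, 1998.

[8] J. Li, Y. Rabani, L. J. Schulman, C. Swamy, "Learning Arbitrary Statistical Mixtures of Discrete Distributions," *Proc. ACM Symposium on Theory of Computing*, 2015. arXiv:1504.02526.

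[9] X. Ning, G. Karypis, "SLIM: Sparse Linear Methods for Top-N Recommender Systems," *Proc. IEEE International Conference on Data Mining*, 2011.

[10] Y. Rabani, L. J. Schulman, C. Swamy, "Learning Mixtures of Arbitrary Distributions over Large Discrete Domains," *Proc. Innovations in Theoretical Computer Science*, 2014. arXiv:1212.1527.

[11] N. Srebro, J. Rennie, T. Jaakkola, "Maximum-Margin Matrix Factorization," *Advances in Neural Information Processing Systems*, 2004.

[12] H. Steck, "Embarrassingly Shallow Autoencoders for Sparse Data," *Proc. The Web Conference*, 2019. arXiv:1905.03375.

## APPENDIX

## A. THE ORIGINAL ALGORITHM

Call a column of $\tilde{\mathcal P}$ *heavy* if its sum is at least $\varepsilon N^{-1/4}$. The algorithm of [6] scales the heavy columns to have sum one, and chooses $k$ of them to form a matrix $A$ maximizing $\Gamma'=\Gamma(A)$. It then runs Algorithm 1 with $A$ in place of $W$.

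**PROPOSITION A.1.** *Fix $W,\varepsilon,\delta$ and a positive lower bound on $\Gamma_P$. If $N$ is large enough and the first two selections of the users satisfy $\mathcal G$, then*

$$
\frac{\Gamma^2\Gamma_P^2}{2k}\ \le\ \Gamma'\ \le\ \frac32\,\Gamma .
$$

*Conditionally on those selections, the algorithm of [6] is $(1-\varepsilon)$-optimal with probability at least $1-\delta/2$ for any user with $s\ge64k^5\mathcal W^2/(\varepsilon^2\delta\Gamma'^2)$.*

The lower bound implies the one in (1); for $k=1$, note that $\Gamma=1$. Since $\mathcal G$ fails with probability at most $1/t$, the proposition contains Theorem 4.13 of [6]. The upper bound shows that (1) asks for at least $28\kappa^2/(\varepsilon^2\delta)$ selections, which is more than $s_0$.

*Proof.* Asymptotic notation refers to $N\to\infty$. Put $G=PP^T/N$, and write column $j$ of $GW^T$ as $\mu_jy_j$, where $\mu_j\ge0$ and $y_j$ is a probability vector. Then column $j$ of $\mathcal P=WGW^T$ is $\mu_jWy_j$, and $\sum_j\mu_j=1$.

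On $\mathcal G$ we have $\tilde{\mathcal P}-\mathcal P=O(N^{-2/5})=o(N^{-1/4})$. Hence each scaled heavy column is $Wy_j+o(1)$, and every other column has $\mu_j=o(1)$. Each candidate for $A$ therefore has the form $WY+o(1)$, where the columns of $Y$ are the corresponding $k$ vectors $y_j$.

*Upper bound.* It suffices to show that $\Gamma(WY)\le\Gamma$. This is clear if $Y$ is singular. Otherwise choose $x$ so that $Yx$ attains the minimum defining $\Gamma$, and use $\|Yx\|_1\le\|x\|_1$.

*Lower bound.* For any $z\in\mathbb R^k$ we have $\|z\|_1\|Gz\|_1\ge z^TGz\ge\Gamma_P^2\|z\|_1^2$, the last step by Cauchy–Schwarz. So

$$
\sum_j\mu_j|z^Ty_j|=\|WGz\|_1\ge\Gamma\Gamma_P^2\|z\|_1,
$$

and consequently

$$
\max_{j\text{ heavy}}|z^Ty_j|\ge\big(\Gamma\Gamma_P^2-o(1)\big)\|z\|_1. \tag{6}
$$

In particular the heavy $y_j$ span $\mathbb R^k$. As in the construction of barycentric spanners [2], choose $k$ of them to form a matrix $Y_0$ of largest absolute determinant. By Cramer's rule, $\|Y_0^{-1}y_j\|_\infty\le1$ for every heavy $j$. By (6), each row of $Y_0^{-1}$ then has $1$-norm at most $1/(\Gamma\Gamma_P^2-o(1))$. Hence

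$$
\Gamma'\ge\Gamma\cdot\Gamma(Y_0)-o(1)\ge\Gamma^2\Gamma_P^2/k-o(1).
$$

*Recommendations.* Let $A'$ be the left inverse computed by the algorithm, and put $L=AA'$. The entries of $A=WY+o(1)$ are at most $\mathbf w_++o(1)$. Lemma 3.1, applied to $A$, therefore gives $\gamma_2(L)\le(1+o(1))k\mathbf w_+/\Gamma'=O(1)$.

Since $\Gamma(Y)\ge\Gamma(WY)\ge\Gamma'-o(1)$, we have $Y^{-1}=O(1)$, and so $W=AY^{-1}+o(1)$. As $LA=A$, it follows that $(I-L)W=o(1)$. Thus every user's bias is $o(1)$.

This algorithm uses all $s$ selections. The first two contribute at most $4\gamma_2(L)/s$ to the noise, and Lemma 4.1 applies to the rest. Since $s\ge64$, with probability at least $1-\delta/2$ the noise is at most

$$
\gamma_2(L)\Big(\sqrt{\frac2{\delta s}}+\frac4s\Big)\le\frac{2k\mathbf w_+}{\Gamma'\sqrt{\delta s}}\le\frac{\varepsilon\mathbf w_-}{4k}.
$$

For large $N$ the bias is also at most $\varepsilon\mathbf w_-/(4k)$, and Lemma 2.1 completes the proof. ∎
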